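\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\e{\epsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\FF{\mathbb F}
\def\GG{\mathbb G}
\def\HH{\mathcal H}
\def\I{\mathcal I}
\def\Q{\mathcal Q}
\def\one{\mathbf 1}

\begin{document}

\title[Comparison of sensors in optimal switching]{Comparison of sensors in Gaussian\\ optimal switching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine when one way of observing a Gaussian signal is at least as valuable as another in every finite horizon optimal switching problem. For two Gaussian sensors this holds if and only if the first one, at every time, forecasts every linear functional of the future signal with no larger mean square error. For Kalman--Bucy filters, in any dimension, the condition says that the error covariances are ordered. If the signal solves a linear equation and the sensors are non-anticipating, the second sensor may be non-linear, and the condition is then that its filter always has the Gaussian error law of the first as a convolution factor. For a scalar stationary signal, observed through causal filters in Gaussian noise whose spectrum is bounded above and away from zero, we reduce the comparison to an interpolation problem for bounded analytic functions. All such sensors are comparable if and only if the signal is an Ornstein--Uhlenbeck process. Dominance among them is the same as garbling if and only if the spectral density of the signal is not of bounded type, which is the case for the fractional Ornstein--Uhlenbeck process with any Hurst index other than $1/2$.
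\end{abstract}

\maketitle

\section{Introduction}

In this paper we compare sources of information for optimal switching under incomplete information. A manager runs a facility in one of finitely many modes. Her revenue depends on the mode and on a signal $X_t$, every change of mode has a cost, and she sees $X$ only through a sensor. Suppose that two sensors are on offer. When is one of them the right choice whatever the payoffs and the costs are? The answer is clear if the second sensor is a garbling of the first, i.e., if it can be imitated by processing the output of the first and adding noise. But sensors which differ in delay, in sampling times, in the colour of the noise or in the directions they measure need not be related in this way. If switching is free, it suffices to compare what the sensors know at each fixed time. With switching costs a decision commits the manager, so it also matters what she expects to learn later. A sensor which is more informative at every fixed time can then be strictly worse, see Section \ref{sec:counter}.

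Our starting point is the paper \cite{O18} by Olofsson. There $X$ is a Brownian motion observed in white noise, and convexity together with a comparison principle shows that the value decreases with the noise level. Kalman--Bucy filters and non-linear filters are proposed in \cite{O18} as the next steps. Related stopping and switching problems are treated in \cite{F78} and \cite{LiNO14}. The comparison of experiments for a single decision goes back to \cite{B53}, and the linear normal case to \cite{HT74}. Greenshtein \cite{G96} studied sequential observation of a fixed parameter and used completeness to pass from a comparison at each sample size to a sequential comparison. General characterizations by adapted garblings are given in \cite{dO18}. For a fixed scalar Gaussian state, a time change shows that a uniformly smaller posterior variance is better for dynamic decisions, see \cite{LMS22}. Sufficient conditions for comparing one step of two non-linear filters can be found in \cite{K19}. We are not aware of an earlier explicit criterion, both necessary and sufficient, for switching problems with an evolving vector-valued or non-Markovian Gaussian signal.

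We give such a criterion, for Gaussian signals with continuous paths and sensors that do not depend on the mode. Firstly, for two Gaussian sensors the dynamic comparison reduces to a comparison of forecast errors at fixed times. No Markov property, convexity of the payoffs or order between the volatilities of the filters is needed. Secondly, for linear signals we describe all non-anticipating sensors, linear or not, which a given non-anticipating Gaussian sensor dominates. Thirdly, for scalar stationary signals we compute the order between the time-invariant sensors of Section \ref{sec:stationary}, and we identify the signals for which it is total and those for which it reduces to garbling. The difference is sharp. For an Ornstein--Uhlenbeck signal, a delay $\delta$ and a white noise level $\e$ matter only through one number. For a fractional Ornstein--Uhlenbeck signal with Hurst index different from $1/2$, no gain in one of them makes up, in all problems, for any loss in the other.

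The operator theory that we use is classical. Lemma \ref{lem:lift} is a lifting theorem of the kind known for nest algebras \cite{A75}, \cite{PP88}, and we deduce it from Parrott's theorem \cite{P78}. Its shift invariant form goes back to Sarason \cite{S67}. The role of functions of bounded type is familiar from \cite{DSS70} and \cite{DM76}. The deconvolution step in the proof of Theorem \ref{thm:nonlinear} is a counterpart of the completeness argument in \cite{G96} and of the intertwining in \cite{RP81}.

Section \ref{sec:setup} sets up the problem and collects the results we quote. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusion} some open questions.

\section{Problem formulation and preliminaries}\label{sec:setup}

\subsection{Switching problems and sensors}
Throughout, $X=\{X_t\}_{t\ge0}$ is a centred Gaussian process in $\R^d$ with continuous paths. In particular it is continuous in mean square. A continuous deterministic mean can be absorbed into the payoffs and costs. A \emph{sensor} is a complete filtration $\FF=\{\F_t\}_{t\ge0}$.

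A \emph{switching problem} consists of a horizon $T<\infty$, a finite set $\Q$ of modes, an initial mode $i_0$, payoff rates $\psi_i(s,y)$ and switching costs $c_{ij}(s,y)$. The $\psi_i$ are Borel functions of polynomial growth in $y\in\R^d$, uniformly in $s\le T$. The costs are continuous, $c_{ii}=0$, and for $i\ne j$ they are bounded above and below by positive constants. A \emph{strategy} is an $\FF$-adapted $\Q$-valued process $\mu$ on $[0,T)$ whose paths are right-continuous with finitely many jumps. With $\mu_{0-}=i_0$, the expected profit and the value are
\begin{equation*}
J(\mu)=\E\Big[\int_0^T\psi_{\mu_s}(s,X_s)\,ds-\sum_{0\le s<T}c_{\mu_{s-}\mu_s}(s,X_s)\Big],\qquad v(\FF)=\sup_\mu J(\mu).
\end{equation*}
We say that $\FF$ \emph{dominates} $\GG$, and write $\FF\succeq\GG$, if $v(\FF)\ge v(\GG)$ in every switching problem. Two sensors are \emph{equivalent} if each dominates the other.

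In an \emph{open/close problem} we have $\Q=\{0,1\}$, $i_0=0$, $\psi_0=0$, and $c_{01}=c_{10}$ is a constant. A problem is \emph{affine} if the costs are constant and $\psi_i(s,y)=b_i(s)+\ell_i(s)\cdot y$ with bounded $b_i$ and $\ell_i$. For an affine problem we let $v(\FF;\lambda)$ be the value when each $\ell_i$ is replaced by $\lambda\ell_i$. The number $v_\emptyset=v(\FF;0)$ does not depend on $\FF$. It is the value of the original problem when nothing is observed.

\subsection{Gaussian sensors and linear signals}
A sensor is \emph{Gaussian} if $\F_t$ is generated, up to null sets, by a closed subspace $F_t\subset L^2(\P)$, where the $F_t$ increase with $t$, $F_t=\bigcap_{s>t}F_s$, and the elements of all the $F_t$ and the coordinates of $X$ are jointly centred Gaussian. This allows for correlated or coloured noise, delays and sampling. We write $F$ for the closed span of the $F_t$, and $G_t$, $G$ for the corresponding spaces of a Gaussian sensor $\GG$. The norm of $L^2(\P)$ is $\|\cdot\|$, and $\Pi_M$ is the orthogonal projection onto $M$.

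Let $L_t$ be the linear span of the coordinates of $X_s$, $s\ge t$. For $x\in L_t$ we have $\E[x\,|\,\F_t]=\Pi_{F_t}x$. For two Gaussian sensors we put
\begin{equation}\label{eq:kappa}
\kappa(\FF,\GG)=\inf\big\{\lambda\ge0:\ \|\Pi_{G_t}x\|\le\lambda\|\Pi_{F_t}x\|\ \text{ for all }t\ge0,\ x\in L_t\big\}.
\end{equation}
The infimum is attained if it is finite.

The signal is \emph{linear} if
\begin{equation*}
dX_t=A(t)X_t\,dt+\Sigma(t)\,dW_t,
\end{equation*}
where $A$ and $\Sigma$ are continuous and deterministic and $W$ is a Brownian motion independent of $X_0$. A sensor is then \emph{non-anticipating} if, for every $t$, the increments of $W$ after $t$ are independent of $\F_t\vee\sigma(X_s:s\le t)$. For a Gaussian sensor the law of $X_t$ given $\F_t$ is normal with a deterministic covariance matrix $P^\FF_t$, which is right-continuous in $t$. In the Kalman--Bucy model it solves the Riccati equation, see \cite{LS78}.

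\subsection{Stationary sensors}\label{sec:stationary}
Let $d=1$ and let $X$ be stationary on the whole time axis, not identically zero, with covariance function $\frac1{2\pi}\int e^{i\omega s}f(\omega)\,d\omega$. The spectral density $f$ is even, non-negative and integrable. We denote by $\HH^p$ the Hardy spaces of the upper half-plane, identified with their boundary values. A function $u$ is \emph{symmetric} if $u(-\omega)=\overline{u(\omega)}$, and of \emph{bounded type} if it is a quotient of two functions in $\HH^\infty$.

A \emph{stationary sensor} is a pair $(H,g)$, where $H\in\HH^\infty$ is symmetric and $g$ is even and bounded above and below by positive constants. The manager observes, from time $-\infty$ on, the increments of
\begin{equation*}
dY_t=(HX)_t\,dt+dN_t .
\end{equation*}
Here $HX$ is the output of the causal filter with transfer function $H$, with the convention that $H=e^{i\omega\delta}$ is a delay by $\delta$. The noise $N$ is an independent centred Gaussian process with stationary increments whose generalized derivative has spectral density $g$. White noise of level $\e$ corresponds to $g=\e^2$. Let $\Phi$ be the outer function with $|\Phi|^2=|H|^2f+g$ and $\Phi(i)>0$, and put
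\begin{equation*}
k=H/\Phi\in\HH^\infty .
\end{equation*}
We call $(H_2,g_2)$ a \emph{garbling} of $(H_1,g_1)$ if
\begin{equation}\label{eq:garbling}
H_2=KH_1\quad\text{and}\quad|K|^2g_1\le g_2\ \text{ a.e.,}\qquad\text{for some }K\in\HH^\infty .
\end{equation}
This means that the second output is obtained by passing the first through a causal filter and adding independent noise.

We use the following facts, see \cite{Ga07}. For $p=1,2$, a function $u\in L^p$ lies in $\HH^p$ if and only if its Fourier transform $\int e^{i\omega s}u\,d\omega$ vanishes for a.e.\ $s>0$. A function in $L^p$ which is the quotient of a function in $\HH^\infty$ by an outer function lies in $\HH^p$, $1\le p\le\infty$. A function of bounded type which vanishes on a set of positive measure is zero. Finally, a weak-$*$ closed ideal of $\HH^\infty$ has the form $\Theta\HH^\infty$, with $\Theta$ inner or zero. The last fact applies to
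\begin{equation}\label{eq:ideal}
\I_f=\{u\in\HH^\infty:\ fu\in\HH^1\}=\Theta\HH^\infty ,
\end{equation}
and this defines $\Theta$ up to a constant factor. Since $\int f\,d\omega>0$, we have $1\notin\I_f$, so $\Theta$ is either zero or a non-constant inner function. It is non-zero exactly when $f$ is of bounded type.

We shall also need the following theorem from \cite{P78}, valid in real and complex Hilbert spaces.

\begin{theorem}[Parrott]\label{thm:parrott}
Let $E_0\subset E$ and $M\subset E'$ be closed subspaces of Hilbert spaces $E$ and $E'$. Let $B:E_0\to E'$ and $C:E\to M$ have norm at most $\lambda$ and assume that $\Pi_MB=C|_{E_0}$. Then there is an operator $R:E\to E'$ with $\|R\|\le\lambda$, $R|_{E_0}=B$ and $\Pi_MR=C$.
\end{theorem}

\section{Main results}\label{sec:main}

\begin{theorem}[Comparison of Gaussian sensors]\label{thm:main}
For Gaussian sensors $\FF$ and $\GG$ the following are equivalent.
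\begin{enumerate}[(i)]
\item $\FF\succeq\GG$.
\item $v(\FF)\ge v(\GG)$ in every affine open/close problem.
\item $\|x-\E[x\,|\,\F_t]\|\le\|x-\E[x\,|\,\G_t]\|$ for all $t\ge0$ and $x\in L_t$, i.e., $\kappa(\FF,\GG)\le1$.
\item On a product extension of the probability space there are an independent Gaussian family $Z$ and a linear map $\eta\mapsto\tilde\eta$, defined on $G$, with the following property. For every $t\geq 0$ the variables $\tilde\eta$, $\eta\in G_t$, are $\F_t\vee\sigma(Z)$-measurable, and
\begin{equation*}
\big(\{\tilde\eta\}_{\eta\in G_t},\{X_s\}_{s\ge t}\big)\ \text{ has the same law as }\ \big(\{\eta\}_{\eta\in G_t},\{X_s\}_{s\ge t}\big).
\end{equation*}
\end{enumerate}
If the signal is linear and both sensors are non-anticipating, these conditions hold if and only if $P^\FF_t\le P^\GG_t$, as quadratic forms, for all $t\ge0$.
\end{theorem}

Condition (iv) says that a manager with $\FF$ can produce, in real time, a substitute for the observations of $\GG$. It is weaker than garbling, since the substitute may have the wrong joint law with the past of the signal. The next result also covers sensors which are not comparable. It shows that $\kappa$ is the exact factor by which the signal must be amplified for $\FF$ to match $\GG$ in all affine problems.

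\begin{theorem}[Rate of exchange]\label{thm:rate}
Let $\FF$ and $\GG$ be Gaussian sensors, $\kappa=\kappa(\FF,\GG)$ and $0\le\lambda<\infty$. Then $v(\GG)\le v(\FF;\lambda)$ holds in every affine problem if and only if $\lambda\ge\kappa$. If $\kappa\le1$, every affine problem satisfies
\begin{equation*}
v(\GG)-v_\emptyset\le\kappa\,\big(v(\FF)-v_\emptyset\big).
\end{equation*}
\end{theorem}

For linear signals we can drop the assumption that the weaker sensor is Gaussian.

\begin{theorem}[Comparison with non-linear filters]\label{thm:nonlinear}
Let the signal be linear, let $\FF$ be a non-anticipating Gaussian sensor and let $\GG$ be any non-anticipating sensor. Denote by $\pi_t$ the law of $X_t$ given $\G_t$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\FF\succeq\GG$.
\item $v(\FF)\ge v(\GG)$ in every open/close problem with bounded payoff rate.
\item For every $t\ge0$, almost surely, $\pi_t=\nu_t*N(0,P^\FF_t)$ for some probability measure $\nu_t$.
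\end{enumerate}
\end{theorem}

For instance, if $\pi_t$ is normal with a random covariance, as for observations at independent random times, (iii) says that this covariance is almost surely at least $P_t^\FF$. The theorem also yields an exact converse to the monotonicity result of \cite{O18}, for the value at the initial time.

\begin{corollary}\label{cor:converse}
Let $X=W$ be a real Brownian motion started at $0$, let $\bar W$ be an independent one, and let $h:\R\to\R$ be continuous with polynomial growth. Let $\FF^\e$ and $\GG$ be generated by $\xi$ and $Y$, where $\xi_0=Y_0=0$ and
\begin{equation*}
d\xi_t=W_t\,dt+\e\,d\bar W_t,\qquad dY_t=h(W_t)\,dt+d\bar W_t .
\end{equation*}
Then $\FF^\e\succeq\GG$ if and only if $h(y)=h_0+h_1y$ with $|h_1|\le1/\e$.
\end{corollary}

Our last result computes the order for stationary sensors.

\begin{theorem}[Classification of stationary signals]\label{thm:stationary}
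In the setting of Section \ref{sec:stationary}, let $\FF_j$ be the sensor $(H_j,g_j)$ and $k_j=H_j/\Phi_j$, $j=1,2$.
\begin{enumerate}[(a)]
\item With $\Theta$ as in \eqref{eq:ideal} and $\min\emptyset=\infty$,
\begin{equation*}
\kappa(\FF_1,\FF_2)=\min\big\{\|R\|_\infty:\ R\in\HH^\infty,\ k_2-Rk_1\in\Theta\HH^\infty\big\},
\end{equation*}
and $\FF_1\succeq\FF_2$ if and only if this number is at most $1$.
\item If $f$ is not of bounded type, then $\FF_1\succeq\FF_2$ if and only if $\FF_2$ is a garbling of $\FF_1$. If $f$ is of bounded type, there are two equivalent sensors with $H_1=H_2=1$ of which one is not a garbling of the other.
\item If $f$ is rational and its poles $z_1,\dots,z_n$ in the upper half-plane are simple, then $\FF_1\succeq\FF_2$ if and only if the matrix
\begin{equation*}
\left[\frac{k_1(z_j)\overline{k_1(z_l)}-k_2(z_j)\overline{k_2(z_l)}}{i(\bar z_l-z_j)}\right]_{j,l=1}^n
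\end{equation*}
is positive semidefinite.
\item Every two stationary sensors are comparable if and only if $f(\omega)=C/(a^2+\omega^2)$ for some $a,C>0$, i.e., if and only if $X$ is an Ornstein--Uhlenbeck process.
\end{enumerate}
\end{theorem}

\section{Proof of the main results}\label{sec:proofs}

We first reduce to strategies which switch on a finite grid, and then construct the operator behind condition (iv) of Theorem \ref{thm:main}. After that we prove the theorems in turn.

\subsection{Reduction to a finite grid}
Put $t_k=kT/n$. A \emph{grid strategy} takes an $\F_{t_k}$-measurable value $a_k$ on $[t_k,t_{k+1})$, $0\le k<n$. With $a_{-1}=i_0$ its expected profit is
\begin{equation}\label{eq:grid}
\sum_{k=0}^{n-1}\E\Big[\int_{t_k}^{t_{k+1}}\psi_{a_k}(s,X_s)\,ds-c_{a_{k-1}a_k}(t_k,X_{t_k})\Big].
\end{equation}

\begin{lemma}\label{lem:grid}
For every sensor, the value is the supremum of \eqref{eq:grid} over all $n$ and all grid strategies.
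\end{lemma}

\begin{proof}
Let $\mu$ be a strategy with $J(\mu)>-\infty$. The costs are bounded below, so the number of jumps of $\mu$ is integrable. The grid strategy $a_k=\mu_{t_k}$ has no more jumps than $\mu$. Along each path, for large $n$, it makes the same changes of mode as $\mu$, at times which converge to those of $\mu$. Since $X$ and the costs are continuous, dominated convergence shows that its expected profit tends to $J(\mu)$.
\end{proof}

\subsection{Causal lifting}
In the next lemma the time $t$ runs over $[0,\infty)$ or over $\R$.

\begin{lemma}\label{lem:lift}
In a Hilbert space, let $\{F_t\}$ and $\{G_t\}$ be increasing families of closed subspaces with closed spans $F$ and $G$, and let $\{L_t\}$ be a decreasing family of subspaces. For $\lambda\ge0$, let $\mathcal R$ be the set of operators $R:G\to F$ with $\|R\|\le\lambda$ such that, for all $t$,
\begin{equation}\label{eq:lift}
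RG_t\subset F_t\qquad\text{and}\qquad\langle R\eta,x\rangle=\langle\eta,x\rangle\quad\text{for }\eta\in G_t,\ x\in L_t .
\end{equation}
Then $\mathcal R$ is convex and compact in the weak operator topology. It is non-empty if and only if
\begin{equation}\label{eq:static}
\|\Pi_{G_t}x\|\le\lambda\|\Pi_{F_t}x\|\qquad\text{for all }t\text{ and all }x\in L_t .
\end{equation}
\end{lemma}

\begin{proof}
The ball $\|R\|\le\lambda$ is weakly compact, and for each $t$ condition \eqref{eq:lift} defines a weakly closed convex set. If $R\in\mathcal R$, $x\in L_t$ and $\eta=\Pi_{G_t}x$, then
\begin{equation*}
\|\eta\|^2=\langle R\eta,x\rangle=\langle R\eta,\Pi_{F_t}x\rangle\le\lambda\|\eta\|\,\|\Pi_{F_t}x\|,
\end{equation*}
which gives \eqref{eq:static}.

Conversely, assume \eqref{eq:static}. By compactness it suffices to satisfy \eqref{eq:lift} at finitely many times $s_1<\dots<s_n$. Write $F^j$, $G^j$, $L^j$ for the spaces at time $s_j$ and put $F^0=G^0=\{0\}$, $R_0=0$. We construct operators $R_j:G^j\to F^j$ of norm at most $\lambda$, each extending the previous one, with $\langle R_j\eta,x\rangle=\langle\eta,x\rangle$ for $\eta\in G^j$ and $x\in L^j$.

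Suppose that $R_{j-1}$ is given, and let $M\subset F^j$ be the closure of $\Pi_{F^j}L^j$. By \eqref{eq:static}, the rule $D\Pi_{F^j}x=\Pi_{G^j}x$, $x\in L^j$, defines an operator $D:M\to G^j$ of norm at most $\lambda$. Let $\eta\in G^{j-1}$ and $x\in L^j$. Since the spaces $L_t$ decrease, the induction hypothesis applies to $x$ and gives
\begin{equation*}
\langle R_{j-1}\eta,\Pi_{F^j}x\rangle=\langle R_{j-1}\eta,x\rangle=\langle\eta,x\rangle=\langle\eta,D\Pi_{F^j}x\rangle .
\end{equation*}
Thus $\Pi_MR_{j-1}=D^*|_{G^{j-1}}$. Theorem \ref{thm:parrott} provides an extension $R_j:G^j\to F^j$ of $R_{j-1}$ with $\|R_j\|\le\lambda$ and $\Pi_MR_j=D^*$. For $\eta\in G^j$ and $x\in L^j$ we get
\begin{equation*}
\langle R_j\eta,x\rangle=\langle D^*\eta,\Pi_{F^j}x\rangle=\langle\eta,\Pi_{G^j}x\rangle=\langle\eta,x\rangle ,
\end{equation*}
which completes the induction. The operator $R_n\Pi_{G^n}$ satisfies \eqref{eq:lift} at $s_1,\dots,s_n$.
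\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}

\emph{Step 1: simulation of the observations.}
Let $\kappa\le\lambda<\infty$ and take $R$ from Lemma \ref{lem:lift}. Write $R=\lambda S$, with $S=0$ if $\lambda=0$. Then $S$ is a contraction and $SG_t\subset F_t$. On a product extension, let $Z$ be an independent isonormal Gaussian process over the Hilbert space $G$, and put
\begin{equation*}
\tilde\eta=S\eta+Z\big((1-S^*S)^{1/2}\eta\big),\qquad\eta\in G .
\end{equation*}
These variables are jointly Gaussian with $X$, and $\tilde\eta$ is $\F_t\vee\sigma(Z)$-measurable if $\eta\in G_t$. Moreover
\begin{equation}\label{eq:cov}
\E[\tilde\eta\tilde\zeta]=\E[\eta\zeta]\quad(\eta,\zeta\in G),\qquad\lambda\,\E[\tilde\eta x]=\E[\eta x]\quad(\eta\in G_t,\ x\in L_t).
\end{equation}
A centred Gaussian law is determined by its covariance. Taking $\lambda=1$ therefore proves that (iii) implies (iv).

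\emph{Step 2: transfer of strategies.}
Let $\{a_k\}$ be a grid strategy for $\GG$. Almost surely $a_k=A_k(\eta_{k1},\eta_{k2},\dots)$ for a Borel function $A_k$ and elements $\eta_{kj}\in G_{t_k}$. Put $\tilde a_k=A_k(\tilde\eta_{k1},\tilde\eta_{k2},\dots)$. For almost every fixed value of $Z$ this is a grid strategy for $\FF$. By Fubini's theorem its expected profit, in any problem, is at most the value for $\FF$.

If (iv) holds, then $(\tilde a_{k-1},\tilde a_k,X_s)$ and $(a_{k-1},a_k,X_s)$ have the same law for every $s\ge t_k$. So the two strategies give the same sum \eqref{eq:grid}, and (i) follows from Lemma \ref{lem:grid}. Trivially (i) implies (ii).

Now let $\lambda\ge\kappa$ be general and consider an affine problem. By \eqref{eq:cov}, the sequences $\{\tilde a_k\}$ and $\{a_k\}$ have the same law. Let $x\in L_{t_k}$ and $\eta=\Pi_{G_{t_k}}x$. By \eqref{eq:cov} again, $\lambda x-\tilde\eta$ is orthogonal to all $\tilde\zeta$ with $\zeta\in G_{t_k}$, and hence independent of them. It follows that
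\begin{equation*}
\E[\one_{\{\tilde a_k=j\}}\lambda x]=\E[\one_{\{\tilde a_k=j\}}\tilde\eta]=\E[\one_{\{a_k=j\}}\eta]=\E[\one_{\{a_k=j\}}x].
\end{equation*}
Thus $\{\tilde a_k\}$ earns in the amplified problem what $\{a_k\}$ earns in the original one, and $v(\GG)\le v(\FF;\lambda)$. The function $\lambda\mapsto v(\FF;\lambda)$ is a supremum of affine functions. For $\kappa\le1$ its convexity gives $v(\GG)\le(1-\kappa)v_\emptyset+\kappa v(\FF)$.

\emph{Step 3: a test problem.}
Let $0\le\lambda<\kappa$. There are $t$ and $x\in L_t$ with $\|\Pi_{G_t}x\|>\lambda\|\Pi_{F_t}x\|$. By mean square continuity we may replace $x$ by a variable
\begin{equation*}
x=\int_0^T\ell(s)\cdot X_s\,ds,
\end{equation*}
where $\ell$ is bounded and vanishes on $[0,t+\delta]$ for some $\delta>0$ with $t+\delta<T$. Since $F_t=\bigcap_{s>t}F_s$, we may then decrease $\delta$ so that
\begin{equation}\label{eq:gap}
\|\Pi_{G_t}x\|>\lambda\|\Pi_{F_{t+\delta}}x\| .
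\end{equation}
Consider the affine open/close problem with
\begin{equation*}
c_{01}=c_{10}=c,\qquad\psi_1(s,y)=\frac c\delta\,\one_{[t,t+\delta)}(s)+\ell(s)\cdot y .
\end{equation*}
With $\GG$, open at time $t$ if $\Pi_{G_t}x>0$ and never switch again. The first term in $\psi_1$ refunds the cost, so
\begin{equation*}
v(\GG)\ge\E(\Pi_{G_t}x)^+=\|\Pi_{G_t}x\|/\sqrt{2\pi}.
\end{equation*}

Next take any strategy $\mu$ for $\FF$ in the amplified problem, and put $B=\{\mu_{t+\delta}=1\}$ and $\Xi=\int_0^T|\ell(s)\cdot X_s|\,ds$. The profit up to and including time $t+\delta$ is at most $0$, because the refund is at most $c$ and requires opening. The later profit equals $\lambda x\one_B$ if there is no further switch. Otherwise it is at most $\lambda\Xi-c\le\lambda x\one_B+2\lambda\Xi-c$. As $B\in\F_{t+\delta}$, we obtain
\begin{equation*}
v(\FF;\lambda)\le\lambda\|\Pi_{F_{t+\delta}}x\|/\sqrt{2\pi}+\E(2\lambda\Xi-c)^+ .
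\end{equation*}
By \eqref{eq:gap}, $v(\FF;\lambda)<v(\GG)$ for large $c$. This completes the proof of Theorem \ref{thm:rate}, and the case $\lambda=1$ shows that (ii) implies (iii).

Finally, let the signal be linear and the sensors non-anticipating. Each $x\in L_t$ is the sum of $u\cdot X_t$, for some $u\in\R^d$, and a functional of the increments of $W$ after $t$. Every $u$ occurs. The difference between the two mean square errors in (iii) is therefore $u\cdot(P^\GG_t-P^\FF_t)u$, and the last assertion of Theorem \ref{thm:main} follows. \qed

\begin{remark}
The transfer based on (iv) does not use the special form of a switching problem. It works for actions $a_k$ in any Borel space, taken at finitely many times $t_k$, with bounded rewards $\Psi_k(a_0,\dots,a_k,\{X_s\}_{s\ge t_k})$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:nonlinear}}
Write $P_t=P^\FF_t$. It is clear that (i) implies (ii).

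\emph{(ii) implies (iii).}
Fix $t$ and let $\mathcal K$ be the set of all measures $\nu*N(0,P_t)$ with $\nu$ a probability measure. It is convex. It is also weakly closed, by L\'evy's continuity theorem, since the Gaussian characteristic function has no zeros. By the Hahn--Banach theorem, each probability measure $\pi\notin\mathcal K$ satisfies $\pi(\phi)>0$ for some bounded Lipschitz function $\phi$ with
\begin{equation}\label{eq:separate}
\sup_y\,\big(\phi*N(0,P_t)\big)(y)<0 .
\end{equation}
The sets $\{\pi:\pi(\phi)>0\}$ are open in a separable metric space, so countably many of them cover the complement of $\mathcal K$. If (iii) fails at time $t$, there is thus a $\phi$ as in \eqref{eq:separate} for which $B=\{\pi_t(\phi)>0\}$ has positive probability.

Put $2\beta=\E[\one_B\phi(X_t)]>0$. For small $\delta>0$ and all $s\in[t,t+\delta]$ we have $\E[\one_B\phi(X_s)]\ge\beta$ and, by right-continuity of $P$, also $\phi*N(0,P_s)\le0$. Consider the open/close problem with $T=t+\delta$, $\psi_1(s,y)=\phi(y)\one_{\{s\ge t\}}$ and costs $\beta\delta/2$. Then $\E[\psi_1(s,X_s)\,|\,\F_s]\le0$ for all $s$, so $v(\FF)=0$. Opening at time $t$ on $B$ shows that $v(\GG)\ge\beta\delta/2$. Hence (ii) fails.

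\emph{(iii) implies (i).}
Fix a problem and a grid, and abbreviate the index $t_k$ to $k$. We have $X_{k+1}=\Gamma_kX_k+\zeta_k$, where $\Gamma_k$ is deterministic and $\zeta_k\sim N(0,S_k)$ is a functional of the increments of $W$ after $t_k$. The means $m_k=\E[X_k\,|\,\F_k]$ satisfy $m_{k+1}=\Gamma_km_k+\iota_k$, where $\iota_k\sim N(0,Q_k)$ is independent of $\F_k$. The two orthogonal decompositions
\begin{equation*}
X_{k+1}-\Gamma_km_k=\Gamma_k(X_k-m_k)+\zeta_k=\iota_k+(X_{k+1}-m_{k+1})
\end{equation*}
give
\begin{equation}\label{eq:balance}
\Gamma_kP_k\Gamma_k^\top+S_k=Q_k+P_{k+1}.
\end{equation}
Let $M_k(y,\cdot)=N(\Gamma_ky,Q_k)$ be the transition kernel of $\{m_k\}$.

The characteristic function of $\nu_k$ is
\begin{equation*}
\hat\nu_k(u)=e^{u\cdot P_ku/2}\,\E[e^{iu\cdot X_k}\,|\,\G_k].
\end{equation*}
Hence $\nu_k$ is unique and $\G_k$-measurable, and $\E\nu_k$ is the law of $m_k$. Since $\GG$ is non-anticipating, \eqref{eq:balance} yields
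\begin{equation*}
\E[\hat\nu_{k+1}(u)\,|\,\G_k]=\hat\nu_k(\Gamma_k^\top u)\,e^{-u\cdot Q_ku/2}.
\end{equation*}
For $B\in\G_k$ the finite measures $\E[\one_B\nu_{k+1}]$ and $\E[\one_B\nu_kM_k]$ thus have the same Fourier transform. Consequently
\begin{equation}\label{eq:intertwine}
\E[\nu_{k+1}(\phi)\,|\,\G_k]=\nu_k(M_k\phi)
\end{equation}
for every Borel function $\phi$ of polynomial growth.

Using the transition law of $X$, put
\begin{equation*}
r_k^{ij}(y)=\E\Big[\int_{t_k}^{t_{k+1}}\psi_j(s,X_s)\,ds\,\Big|\,X_k=y\Big]-c_{ij}(t_k,y),\qquad\bar r_k^{ij}=r_k^{ij}*N(0,P_k),
\end{equation*}
and define functions of polynomial growth by
\begin{equation*}
w_n^i=0,\qquad w_k^i=\max_{j\in\Q}\big\{\bar r_k^{ij}+M_kw_{k+1}^j\big\}.
\end{equation*}
The strategy for $\FF$ which at each step chooses the first maximizer at $m_k$ earns $\E w_0^{i_0}(m_0)$. Let $\{a_k\}$ be a grid strategy for $\GG$. By (iii), the $k$th term of \eqref{eq:grid} equals $\E\nu_k(\bar r_k^{a_{k-1}a_k})$. By the definition of $w_k$ and \eqref{eq:intertwine},
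\begin{equation*}
\E\nu_k(\bar r_k^{a_{k-1}a_k})\le\E\nu_k(w_k^{a_{k-1}})-\E\nu_{k+1}(w_{k+1}^{a_k}).
\end{equation*}
Summing over $k$, we bound the profit of $\{a_k\}$ by $\E\nu_0(w_0^{i_0})=\E w_0^{i_0}(m_0)\le v(\FF)$. Lemma \ref{lem:grid} gives (i). \qed

\begin{proof}[Proof of Corollary \ref{cor:converse}]
The error variance of $\FF^\e$ is $P_t=\e\tanh(t/\e)$, see \cite{O18}. It is strictly increasing in $\e$ for $t>0$, and less than $t$. If $h(y)=h_0+h_1y$, the error variance of $\GG$ is given by the same formula with $\e=1/|h_1|$, and equals $t$ if $h_1=0$. For affine $h$ the claim therefore follows from Theorem \ref{thm:main}.

It remains to show that $\FF^\e\succeq\GG$ forces $h$ to be affine. By Theorem \ref{thm:nonlinear}, $\pi_t=\nu_t*N(0,P_t)$ and $\E\nu_t=N(0,\tau_t)$, where $\tau_t=t-P_t=O(t^3)$ as $t\to0$. Fix $\lambda\in\R$ and put
\begin{equation*}
\Lambda_t=\exp\Big(\frac{\lambda W_t}t-\frac{\lambda^2}{2t}\Big),\qquad e_t(y)=\exp\Big(\frac{\lambda y}t-\frac{\lambda^2\tau_t}{2t^2}\Big).
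\end{equation*}
Then $\E[\Lambda_t\,|\,\G_t]=\nu_t(e_t)$. The Cameron--Martin formula gives
\begin{equation*}
\E[Y_t\,\nu_t(e_t)]=\E[Y_t\Lambda_t]=\int_0^t\E h\Big(W_s+\frac{\lambda s}t\Big)ds=t\int_0^1h(\lambda u)\,du+o(t).
\end{equation*}
With $\sigma^2=\lambda^2\tau_t/t^2=O(t)$, the function $e_t(y)-1-\lambda y/t$ has squared norm $e^{\sigma^2}-1-\sigma^2=O(t^2)$ in $L^2(N(0,\tau_t))$. Since $\|Y_t\|=O(t^{1/2})$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation*}
\E[Y_t\,\nu_t(e_t)]=\E Y_t+\frac\lambda t\,\E\Big[Y_t\int y\,\nu_t(dy)\Big]+O(t^{3/2}).
\end{equation*}
Hence $\lambda\mapsto\int_0^1h(\lambda u)\,du$ is a pointwise limit of affine functions, and so it is affine. Multiplying by $\lambda$ and differentiating shows that $h$ is affine.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stationary}}
We use the standard innovations representation, see \cite{DM76}. For a stationary sensor, assign to the increment $Y_t-Y_s$ the function $\Phi(\omega)\int_s^te^{-i\omega r}dr$. This extends to a unitary map $\eta\mapsto u_\eta$ from the complexification of $F$ onto $L^2(d\omega/2\pi)$. Since $\Phi$ is outer, the Beurling--Lax theorem shows that it carries $F_t$ onto $e^{-i\omega t}\HH^2$. In particular the sensor is Gaussian in our sense. The time shift by $r$ becomes multiplication by $e^{-i\omega r}$, and
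\begin{equation}\label{eq:spectral}
\E[\eta X_s]=\frac1{2\pi}\int u_\eta\,kf\,e^{i\omega s}\,d\omega .
\end{equation}
Note that $kf\in L^1\cap L^2$, because $k$ is bounded and $|k|^2f\le1$. Below, $\Phi_0$ denotes the symmetric outer function with $|\Phi_0|^2=1+f$ and $\Phi_0(i)>0$.

\emph{Proof of (a).}
By \eqref{eq:spectral}, multiplication by a function $R\in\HH^\infty$ satisfies \eqref{eq:lift}, as an operator from the space of $\FF_2$ to that of $\FF_1$, if and only if
\begin{equation*}
\int u\,(k_2-Rk_1)f\,e^{i\omega s}\,d\omega=0\qquad\text{for all }u\in\HH^2,\ s\ge0 .
\end{equation*}
This says that $(k_2-Rk_1)f\in\HH^2$, or equivalently that $k_2-Rk_1\in\I_f$. For each such $R$, Lemma \ref{lem:lift} gives $\kappa\le\|R\|_\infty$.

Conversely, let $\kappa<\infty$. By stationarity, \eqref{eq:static} holds with $\lambda=\kappa$ for all $t\in\R$, so the set $\mathcal R$ of Lemma \ref{lem:lift} is non-empty, convex and compact. Conjugation by the time shifts is a commuting family of continuous affine maps of $\mathcal R$ into itself. By the Markov--Kakutani theorem some element of $\mathcal R$ commutes with all shifts. It is then multiplication by a function $R$ with $\|R\|_\infty\le\kappa$, and $R\HH^2\subset\HH^2$ gives $R\in\HH^\infty$. This proves the formula. The last claim follows from Theorem \ref{thm:main}.

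\emph{Proof of (b).}
If $f$ is not of bounded type, then $\Theta=0$. By (a), dominance means that $k_2=Rk_1$ for some $R\in\HH^\infty$ with $|R|\le1$. Under the substitution $K=R\Phi_2/\Phi_1$, the identity $k_2=Rk_1$ becomes $H_2=KH_1$, and $|R|\le1$ becomes
\begin{equation*}
|K|^2\big(|H_1|^2f+g_1\big)\le|H_2|^2f+g_2 .
\end{equation*}
Given $H_2=KH_1$, this is the inequality $|K|^2g_1\le g_2$. Both $R$ and $K$ are then bounded and $\Phi_2/\Phi_1$ is outer, so one of them lies in $\HH^\infty$ if and only if the other does. Thus dominance is equivalent to \eqref{eq:garbling}.

Now let $f$ be of bounded type and take $0\ne u_0\in\I_f$. The ideal contains $u_0/\Phi_0^2$ and is invariant under $u\mapsto u^\#$, where $u^\#(\omega)=\overline{u(-\omega)}$. Passing to $u+u^\#$ or $i(u-u^\#)$ and rescaling, we find a non-zero symmetric $u\in\I_f$ with $|u|\le\frac1{4(1+f)}$. Put
\begin{equation*}
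H_1=H_2=1,\qquad g_2=1,\qquad g_1=|1+u|^2(1+f)-f .
\end{equation*}
Then $g_1$ is even and $|g_1-1|\le9/16$. We have $\Phi_2=\Phi_0$ and $\Phi_1=(1+u)\Phi_0$, so that
\begin{equation*}
k_2-k_1=\frac u{(1+u)\Phi_0}\in\I_f .
\end{equation*}
By (a) with $R=1$, the two sensors are equivalent. If each were a garbling of the other, then $g_1=g_2$ a.e. The outer function $1+u$ would then be unimodular and hence constant. This is impossible, since $\I_f$ contains no non-zero constant.

\emph{Proof of (c).}
An integrable rational $f$ has no real poles and is $O(|z|^{-2})$ at infinity. So $\I_f$ consists of the functions in $\HH^\infty$ which vanish at $z_1,\dots,z_n$. By (a), dominance means that $R(z_j)k_1(z_j)=k_2(z_j)$, $j=1,\dots,n$, for some $R$ in the unit ball of $\HH^\infty$. If $k_1(z_j)=0$, both this condition and positivity of the matrix force $k_2(z_j)=0$, and the index $j$ can be dropped. For the remaining indices the claim is the Nevanlinna--Pick theorem \cite{Ga07}: an $R$ in the unit ball with $R(z_j)=w_j$ exists if and only if $[(1-w_j\bar w_l)/(i(\bar z_l-z_j))]_{j,l}$ is positive semidefinite.

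\emph{Proof of (d).}
If $f=C/(a^2+\omega^2)$, then by (c) the sensors are ranked by the number $|k(ia)|$.

Conversely, assume that every two stationary sensors are comparable. Put
\begin{equation*}
\gamma(s)=\frac1{2\pi}\int e^{i\omega s}\frac f{\Phi_0}\,d\omega,\qquad s\ge0 .
\end{equation*}
This function is real, continuous and square integrable. It is not identically zero, since the outer function $1/\Phi_0$ does not lie in $\Theta\HH^\infty$. For $x=\sum_jb_jX_{s_j}\in L_0$ and $\delta\ge0$, let
\begin{equation*}
y_x(r)=\sum_jb_j\gamma(s_j+r),\qquad q_\delta(x)=\int_\delta^\infty y_x(r)^2\,dr .
\end{equation*}
For $0<\beta<1$, the sensor with $H=\beta e^{i\omega\delta}/\Phi_0$ and $g=1-\beta^2f/(1+f)$ has $\Phi=1$. By \eqref{eq:spectral} and Plancherel's theorem it satisfies $\|\Pi_{F_0}x\|^2=\beta^2q_\delta(x)$.

Theorem \ref{thm:main} now shows that $q_\delta-\lambda q_0$ is semidefinite for every $\lambda>0$. Let $\rho(\delta)\le1$ be the supremum of $q_\delta/q_0$. For $0<\lambda<\rho(\delta)$ the form $q_\delta-\lambda q_0$ takes a positive value and so is non-negative. Hence $q_\delta=\rho(\delta)q_0$. Polarizing and differentiating in $\delta$, we get, with the inner product of $L^2(0,\infty)$,
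\begin{equation*}
y_x(\delta)\,y_{x'}(\delta)=\gamma(\delta)^2\,\frac{\langle y_x,y_{x'}\rangle}{\langle\gamma,\gamma\rangle},\qquad\delta\ge0 .
\end{equation*}
If $y_x$ is orthogonal to $\gamma=y_{X_0}$, then $y_x\gamma=0$ while $y_x^2$ is a multiple of $\gamma^2$, so $y_x=0$. Thus every $y_x$ is a multiple of $\gamma$. In particular this holds for $\gamma(s+\cdot)$, and therefore $\gamma(s)=\gamma(0)e^{-as}$ for some $a>0$.

Consider the Blaschke factor
\begin{equation*}
B(\omega)=\frac{\omega-ia}{\omega+ia}=1-2a\int_0^\infty e^{i\omega r-ar}\,dr .
\end{equation*}
The identity $\gamma(s)=2a\int_0^\infty e^{-ar}\gamma(s+r)\,dr$, $s\ge0$, says that $B/\Phi_0\in\I_f$. As $\Phi_0$ is outer, $\Theta$ divides $B$, and so $B\in\I_f$. This means that the covariance function of $X$ satisfies the same identity for $s\ge0$. Differentiating it shows that the covariance is a multiple of $e^{-a|s|}$. \qed

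\section{Examples}\label{sec:examples}

\subsection{Noise and delay}
Let $X=W$ be a real Brownian motion started at $0$ and let $\FF$ be any non-anticipating Gaussian sensor. The function $\tau_t=t-P_t^\FF$ is the variance of the martingale $\E[W_t\,|\,\F_t]$, so it is non-decreasing. The sensor which at time $t$ reveals $W$ exactly up to time $\tau_t$ has the same error variance as $\FF$, and by Theorem \ref{thm:main} the two are equivalent. Thus, for arbitrary payoffs, the noise in \cite{O18} costs exactly as much as the delay $\e\tanh(t/\e)$.

Next consider the stationary sensors $(e^{i\omega\delta},\e^2)$, with delay $\delta\ge0$ and noise level $\e>0$, for the signal with spectral density
\begin{equation*}
f(\omega)=\frac{|\omega|^{1-2\alpha}}{a^2+\omega^2},\qquad a>0,\quad0<\alpha<1 .
\end{equation*}
Up to a constant factor this is the fractional Ornstein--Uhlenbeck process with Hurst index $\alpha$, see \cite{CKM03}. For $\alpha=1/2$ we have $\Phi=\e(\omega+ib)/(\omega+ia)$ with $b=(a^2+\e^{-2})^{1/2}$, so $|k(ia)|=2a\exp(-a\delta-\operatorname{arsinh}(a\e))$. Hence
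\begin{equation*}
\FF_1\succeq\FF_2\iff\delta_1+\frac{\operatorname{arsinh}(a\e_1)}a\le\delta_2+\frac{\operatorname{arsinh}(a\e_2)}a .
\end{equation*}

For $\alpha\ne1/2$ the density is not of bounded type. Indeed, it agrees on $(0,\infty)$ with $z^{1-2\alpha}/(a^2+z^2)$, which is of bounded type, but on $(-\infty,0)$ the two differ by the factor $e^{i\pi(1-2\alpha)}\ne1$. Theorem \ref{thm:stationary}(b) gives
\begin{equation*}
\FF_1\succeq\FF_2\iff\delta_1\le\delta_2\ \text{ and }\ \e_1\le\e_2 .
\end{equation*}

\subsection{A two-dimensional Kalman--Bucy filter}
Let $dX_t=-X_t\,dt+dW_t$ be stationary in $\R^2$, and observe $dY_t=S^{1/2}X_t\,dt+d\bar W_t$ from time $-\infty$, where $S$ is positive semidefinite and $\bar W$ is independent of $X$. The algebraic Riccati equation $I-2P-PSP=0$ gives $P=(I+(I+S)^{1/2})^{-1}$. By Theorem \ref{thm:main},
\begin{equation*}
\FF_1\succeq\FF_2\iff(I+S_1)^{1/2}\ge(I+S_2)^{1/2}.
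\end{equation*}
This is strictly weaker than the order $S_1\ge S_2$ between the signal-to-noise matrices. For example, let
\begin{equation*}
S_1=\begin{pmatrix}9&5\\5&4\end{pmatrix},\qquad S_2=\begin{pmatrix}3&0\\0&0\end{pmatrix}.
\end{equation*}
The two square roots are $\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$, so the first sensor dominates. Yet $\det(S_1-S_2)=-1$, and in the direction $(4,-5)$ the first sensor is the noisier one.

\subsection{The better sensor must be Gaussian}\label{sec:counter}
In Theorems \ref{thm:main} and \ref{thm:nonlinear} dominance is decided at fixed times. This fails if only the other sensor is assumed to be Gaussian.

\begin{proposition}
Let $X_t=\theta\sim N(0,1)$ for all $t$. There are a sensor $\FF$ and a Gaussian sensor $\GG$ such that $\F_t$ is at least as informative about $\theta$ as $\G_t$, in the sense of Blackwell, for every $t$, but $v(\FF)<v(\GG)$ in a problem with two modes.
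\end{proposition}

\begin{proof}
Let $Y_j=\theta+N_j$, $j=1,2$, with independent standard normal $N_j$, and let $B=\{|Y_1|\le1/100,\ |\theta|\le1\}$. Before time $1$ both sensors show $Y_1$. At time $1$, $\GG$ adds $Y_2$, while $\FF$ adds $\one_B$ and $\theta\one_{B^c}$.

Let $\varphi$ be the density of $N(0,1/2)$. The probability $\beta(\theta)=\P(B\,|\,\theta)$ vanishes for $|\theta|>1$ and is less than $0.008<\varphi(2)$. On $B$ draw a uniform variable on $[0,1]$, and on $B^c$ draw from the probability density
\begin{equation*}
z\mapsto\frac{\varphi(z-\theta)-\beta(\theta)\one_{[0,1]}(z)}{1-\beta(\theta)} .
\end{equation*}
This uses only $\F_1$. Given $\theta$, the result has the law $N(\theta,1/2)$ of the sufficient statistic $(Y_1+Y_2)/2$. This proves the comparison at fixed times.

Put $\chi(y)=y\one_{\{|y|\le1\}}$ and
\begin{equation*}
O_\FF(y)=\E\big[(\E[\chi(\theta)\,|\,\F_1])^+\,\big|\,Y_1=y\big],
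\end{equation*}
and define $O_\GG$ in the same way. The function $O_\GG$ is continuous and $b=O_\GG(0)/2>0$. On the other hand $O_\FF\le1$, and for $|y|\le1/100$ we have $O_\FF(y)=(\E[\chi(\theta)\,|\,Y_1=y])^+$, which tends to $0$ with $y$. So there is $C>0$ with $O_\FF(y)\le b+Cy^2/4$ for all $y$.

Take $T=2$, $i_0=1$, $c_{01}=1$, $\psi_0=0$, and let $\psi_1(s,y)=-b-C(y^2-\frac12)$ for $s<1$ and $\psi_1(s,y)=\chi(y)$ for $s\ge1$. We may replace the payoff rate by its conditional expectation, which before time $1$ is $-b-CY_1^2/4$. A path that closes before time $1$ then earns at most $0$, since reopening costs $1$. The event of staying open on $[0,1)$ is determined by $Y_1$, and on it the conditional profit with $\FF$ is at most $O_\FF(Y_1)-b-CY_1^2/4\le0$. Thus $v(\FF)\le0$. With $\GG$, stay open on $[0,1)$ if $O_\GG(Y_1)>b+CY_1^2/4$, and afterwards if in addition $\E[\chi(\theta)\,|\,\G_1]>0$. This gives
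\begin{equation*}
v(\GG)\ge\E\big(O_\GG(Y_1)-b-CY_1^2/4\big)^+-c_{10},
\end{equation*}
which is positive for a small constant $c_{10}$.
\end{proof}

\section{Summary and conclusion}\label{sec:conclusion}

We have characterized when a Gaussian sensor dominates another Gaussian sensor in all switching problems and, for linear signals and non-anticipating sensors, when it dominates an arbitrary one. In both cases the criterion involves one time at a time, and problems with two modes suffice to test it. For scalar stationary signals the order is governed by the function $\Theta$ attached to the spectral density. It is total for the Ornstein--Uhlenbeck process alone, and it reduces to garbling precisely when $\Theta=0$.

Several questions remain open. We have no explicit criterion when the better sensor is non-linear, and Section \ref{sec:counter} shows that a comparison at fixed times cannot provide one in general. It would also be of interest to extend Theorem \ref{thm:stationary} to vector-valued signals, and to treat sensors whose quality depends on the current mode.

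\end{document}
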